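# Continuous Solutions of Parameterized Equations with Almost Differentiable Covering Mappings: An Exact Error Bound and Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coincidence point theorem of Arutyunov, Mordukhovich, and Zhukovskiy solves equations $F(x)=g(x,p)$ in which $F$ covers with modulus $\alpha$ and $g(\cdot,p)$ is Lipschitzian with modulus $\ell<\alpha$. Its solutions may be discontinuous in $p$. We ask how close to differentiable $F$ can be when no continuous solution exists.

Let $F$ be a continuous single-valued mapping between Asplund spaces that is $\varepsilon$-Fréchet differentiable at every point. Let $g$ be continuous, and let $p$ range over a compact metric space of dimension at most $k$. We prove that continuous approximate solutions can be corrected to continuous exact ones, with any positive error bound constant below $\alpha-\ell-2k\varepsilon$. This value is exact for every $k\ge1$, already for one equation in a finite-dimensional space with the maximum norm.

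For each odd $m\ge3$ we also construct a Lipschitzian mapping from a suitably normed $\mathbb R^{2m-1}$ to $\mathbb R^m$ that has covering constant at least $1$, is $(m-\sqrt m)^{-1}$-Fréchet differentiable everywhere, and has no continuous right inverse near the origin. This bound is optimal within a factor $2+o(1)$.

## 1. Introduction and First Observations

This paper concerns *parameterized equations*
$$F(x)=g(x,p),\tag{1.1}$$
where $x$ is the unknown and $p$ is a parameter. They are the single-valued case of the coincidence point problems of Arutyunov, Mordukhovich, and Zhukovskiy [2]. Suppose that $(\bar x,\bar p)$ solves (1.1) in Asplund spaces, that $F$ and $g$ are continuous, and that $g(\cdot,p)$ is Lipschitzian with modulus $\ell$. If $\ell<\alpha<\widehat\alpha(F,\bar x)$, where $\widehat\alpha$ is the covering constant, then [2, Theorems 3.1 and 4.1] give solutions $\sigma(p)$ for $p$ near $\bar p$ with
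$$\|\sigma(p)-\bar x\|\le\frac{\|F(\bar x)-g(\bar x,p)\|}{\alpha-\ell}.\tag{1.2}$$
Conditions for the *continuity* of $\sigma$ are left in [2] as a topic for further research.

That some condition is needed is the point of [2, Example 4.2], which announces a *smooth* planar counterexample. This calls for a correction. In complex notation, the mapping printed there is $x^2/2$, and its covering constant at the origin is zero. The argument works for $x^2/(2|x|)$, which has covering constant $1/2$ but is not differentiable at the origin. This raises the question of *how nearly smooth a counterexample can be*.

We measure nonsmoothness by the *defect*
$$\operatorname{def}(F,x):=\inf_{A}\ \limsup_{h\to0}\frac{\|F(x+h)-F(x)-Ah\|}{\|h\|},$$
where $A$ runs over bounded linear operators. If $\operatorname{def}(F,x)\le\varepsilon$, we call $F$ *$\varepsilon$-Fréchet differentiable* at $x$; cf. [12]. In the corrected planar example, the defect at the origin is as large as the covering constant.

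The usual sufficient conditions for continuous solvability control the behavior of $F$ uniformly near a point. This is so for the Bartle–Graves theorem and its nonlinear versions [3, 5], for the full rank condition on Clarke's generalized Jacobian [1], and for mappings with nearly equal Lipschitz and covering moduli [17]. Ekeland's theorem [7] needs no continuity of the derivative, but it does not provide continuous solutions. These are obtained in [8, 10] under continuity-type conditions on Gâteaux derivatives. For everywhere differentiable mappings between spaces of equal finite dimension, see [16].

If $F$ differs from a linear operator by an $\varepsilon$-*Lipschitzian* mapping, then the Bartle–Graves theorem and successive approximations give continuous solutions whenever $\ell+2\varepsilon<\alpha$, for any number of parameters. We show that a *pointwise* bound $\varepsilon>0$ on the defect behaves differently:

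- With $k$ parameters, each continuous approximate solution can be corrected continuously, with $\alpha-\ell$ replaced by any positive number below $\alpha-\ell-2k\varepsilon$ (Theorem 3.2).
- In the class of Asplund spaces, this loss of $2\varepsilon$ per parameter is *exact* for every $k\ge1$ (Theorem 5.1).
- For odd $m\ge3$, a mapping into $\mathbb R^m$ with covering constant at least $1$ and defect at most $1/(m-\sqrt m)$ may have *no continuous right inverse* near a point (Theorem 6.2). With Euclidean norms, the same holds with defect at most $1/(\sqrt m-1)$.

Thus no positive, dimension-free bound on the ratio of defect to covering constant can add continuity to the theorems of [2]. We know of no earlier result that weighs the defect against the number of parameters. Our subject is this dependence, and we make no claim of novelty for the limiting case $\varepsilon=0$.

Section 2 collects the tools. Section 3 proves the solvability theorem. Section 4 contains the main construction, an almost differentiable saddle with large slope. Sections 5 and 6 derive the two counterexamples from it, and Section 7 lists what remains open.

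## 2. Tools from Variational Analysis and Topology

We write $B(x,r)$ for closed balls and $t_+:=\max\{t,0\}$. Let $\widehat D^*F(x)$ be the precoderivative (regular coderivative) of a single-valued mapping $F$; see [2, 15]. The *covering constant* is
$$\widehat\alpha(F,\bar x):=\sup_{\eta>0}\inf\big\{\|x^*\|\ \big|\ x^*\in\widehat D^*F(x)(y^*),\ x\in B(\bar x,\eta),\ \|y^*\|=1\big\}.$$
It is lower semicontinuous in $\bar x$. We use the following part of [15, Theorem 4.1].

**Theorem 2.1 (covering criterion).** *Let $F$ act between Asplund spaces and be continuous around $x$. If $0<\alpha<\widehat\alpha(F,x)$, then $B(F(x),\alpha r)\subset F(B(x,r))$ for all small $r>0$.*

For a real-valued function $f$, put
$$\underline Df(x;v):=\liminf_{r\to0}\frac{f(x+rv)-f(x)}r,$$
where $r$ takes *both signs*. Negative values of $r$ show that each Fréchet subgradient $x^*$ of $f$ at $x$ satisfies $\langle x^*,v\rangle\ge\underline Df(x;v)$. For Lipschitzian $F$, the set $\widehat D^*F(x)(y^*)$ consists of the Fréchet subgradients of $\langle y^*,F\rangle$ at $x$. Hence such an $F$ has $\widehat\alpha(F,\cdot)\ge\alpha$ everywhere provided that
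$$\text{for all }x\text{ and }\|y^*\|=1\text{ there is }v\text{ with }\|v\|\le1,\quad \underline D\langle y^*,F\rangle(x;v)\ge\alpha.\tag{2.1}$$

We also need four classical facts.

**(T1)** In a compact metric space of covering dimension at most $k$, every neighborhood of a closed set contains an open neighborhood whose boundary has dimension at most $k-1$. For $k=0$, this boundary is empty [9].

**(T2)** A continuous mapping from a closed subset of a metric space into a convex subset $C$ of a normed space extends to a continuous mapping of the whole space into $C$ [6].

**(T3)** For $0\le n<m$, there is a smooth function on $\mathbb R^m$ that equals the first coordinate outside a compact set and has exactly two critical points. They are nondegenerate, of indices $n$ and $n+1$, and the first has the smaller value [14, Lemma 8.2]. When a proper smooth function on an $m$-manifold passes a single nondegenerate critical point of index $n$, its level set changes by replacing $S^{n-1}\times D^{m-n}$ with $D^n\times S^{m-n-1}$ [14, Section 3].

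**(T4)** A mapping of nonzero degree between closed connected oriented manifolds of equal dimension is injective on rational cohomology. This follows from Poincaré duality.

## 3. Continuous Coincidence Point Theorem

Throughout this section we impose the following assumption.

**(A)** The spaces $X$ and $Y$ are Asplund, $U\subset X$ is open, $F\colon U\to Y$ is continuous, and
$$\widehat\alpha(F,x)\ge\alpha,\qquad \operatorname{def}(F,x)\le\varepsilon\qquad\text{for all }x\in U.$$

The scale at which $F$ is nearly affine may vary arbitrarily from point to point. We therefore localize a possible obstruction at a single point and remove it there. The induction on dimension is in the spirit of Michael [13], and the minimax viewpoint comes from metric critical point theory; see, e.g., [11].

**Lemma 3.1 (deformation of approximate solutions).** *Let $P$ be a compact metric space with $\dim P\le k$, and let $0<\beta<\alpha-2k\varepsilon$. Given continuous mappings $y\colon P\to Y$, $u\colon P\to U$ and numbers $c,\eta>0$, put*
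$$\varphi(x,p):=\|F(x)-y(p)\|,\qquad \bar r(p):=\max\{\varphi(u(p),p),c\}.$$
*Suppose that $B\big(u(p),(\bar r(p)-c+\eta)/\beta\big)\subset U$ for all $p$. Then there is a homotopy $H_t\colon P\to U$, $0\le t\le1$, such that $H_0=u$, $\varphi(H_1(p),p)<c$, and*
$$\max\{\varphi(H_t(p),p),c\}+\beta\|H_t(p)-u(p)\|<\bar r(p)+\eta\quad\text{for all }p,t.\tag{3.1}$$

**Proof.** We use induction on $k$. The argument for $k=0$ needs no induction hypothesis. Consider the open set
$$G:=\big\{(x,p)\in U\times P\ \big|\ \max\{\varphi(x,p),c\}+\beta\|x-u(p)\|<\bar r(p)+\eta\big\}.$$
Call a continuous function $\psi$ on $X\times P$ *feasible* if $\varphi<\psi$ on the graph of some mapping that is homotopic to $u$ through mappings with graphs in $G$. We must show that the constant $c$ is feasible. Suppose that it is not. Fix $\beta_1\in(\beta,\alpha-2k\varepsilon)$, and give $X\times P$ the sum metric $d$.

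*Step 1: localization.* Put
$$\psi_0^-:=c,\qquad \psi_0^+(x,p):=\max\{c,\ \bar r(p)+\eta/2-\beta\|x-u(p)\|\}.$$
The mapping $u$ shows that $\psi_0^+$ is feasible. For $n\ge1$ we construct continuous functions
$$\psi_{n-1}^-\le\psi_n^-\le\psi_n^+\le\psi_{n-1}^+$$
with these properties:

- $\psi_n^-$ is infeasible and $\psi_n^+$ is feasible;
- both are Lipschitzian in $x$ with a modulus smaller than $\beta_1$;
- $\psi_n^+-\psi_n^-\le1/n$, and the set $\Delta_n:=\{\psi_n^-<\psi_n^+\}$ has diameter at most $1/n$.

Take $\delta>0$ smaller than the gap between $\beta_1$ and the modulus of the preceding pair, and take a small $h>0$. The functions $\min\{\psi_{n-1}^+,\psi_{n-1}^-+jh\}$, $j=0,1,\dots$, pass from $\psi_{n-1}^-$ to $\psi_{n-1}^+$ in finitely many steps. Thus two consecutive ones, $\zeta^-$ and $\zeta^+$, are infeasible and feasible, respectively.

Cover a compact graph that witnesses the feasibility of $\zeta^+$ by balls of radius $h/\delta$ with centers $z_1,\dots,z_N$. Put $\zeta_0:=\zeta^-$ and
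$$\zeta_j:=\min\Big\{\zeta^+,\ \zeta^-+\max_{i\le j}\big(2h-\delta\,d(\cdot,z_i)\big)_+\Big\}.$$
On that graph $\zeta_N=\zeta^+$, so $\zeta_N$ is feasible. Hence some $\zeta_{j-1}$ is infeasible while $\zeta_j$ is feasible. These two functions differ by at most $h$, and only on $B(z_j,2h/\delta)$. For small $h$ they serve as $\psi_n^-$ and $\psi_n^+$.

Let $v_n$ witness the feasibility of $\psi_n^+$. The compact set
$$P_n:=\{p\mid\varphi(v_n(p),p)\ge\psi_n^-(v_n(p),p)\}$$
is nonempty, and the graph of $v_n$ over $P_n$ lies in $\Delta_n$. By completeness, the closures of the nested sets $\Delta_n$ shrink to a point $z_0=(x_0,p_0)$. The assumption on the balls gives $x_0\in U$.

On the graph of $v_n$ over $P_n$ we have
$$c\le\psi_n^-\le\varphi<\psi_n^+\le\bar r(p)+\eta/2-\beta\|x-u(p)\|.$$
Passing to the limit shows that $z_0\in G$ and $\varphi_0:=\varphi(z_0)\ge c$. It also shows that the common uniform limit of the functions $\psi_n^\pm$ equals $\varphi_0$ at $z_0$.

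*Step 2: a convex set on which $\varphi$ is small.* Suppose first that $k\ge1$. Choose $\varepsilon'>\varepsilon$ and numbers
$$\beta_1+2\varepsilon'<\beta_2<\beta_3<\beta_4<\alpha-2(k-1)\varepsilon.$$
For small $T>0$, Theorem 2.1 shows that
$$\Sigma:=\{x\in B(x_0,T)\mid\varphi(x,p_0)\le\varphi_0-\beta_2T\}$$
is nonempty. For a suitable operator $A$ and all small $T$, the function $\varphi(\cdot,p_0)$ differs on $B(x_0,T)$ by at most $\varepsilon'T$ from the convex function $\|F(x_0)+A(\cdot-x_0)-y(p_0)\|$. Therefore
$$\varphi(\cdot,p_0)\le\varphi_0-(\beta_2-2\varepsilon')T\quad\text{on }C:=\operatorname{conv}\Sigma.$$
If $k=0$, take $\beta_2\in(\beta_1,\alpha)$ and let $C$ consist of one point of $\Sigma$. In both cases $\sup_C\varphi(\cdot,p_0)<\varphi_0-\beta_1T$.

Fix a sufficiently small $T$. For $x\in C$ we have
$$|\varphi(x,p)-\varphi(x,p_0)|\le\|y(p)-y(p_0)\|,\qquad \psi_n^-(x,p)\ge\psi_n^-(x_0,p)-\beta_1T.$$
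Hence there is a neighborhood $O$ of $p_0$ such that, for all large $n$,
$$B(x_0,T)\times O\subset G\quad\text{and}\quad\varphi<\psi_n^-\ \text{ on }C\times O.\tag{3.2}$$

*Step 3: removal of the obstruction.* By (T1), choose an open set $V\supset P_n$ whose boundary $L$ has dimension at most $k-1$, and such that the graph of $v_n$ over $\operatorname{cl}V$ is within $2/n$ of $z_0$. Take $n$ large. We shall change $v_n$ on $V$, keeping its values there in $B(x_0,T)$, so that $\varphi<\psi_n^-$ on the whole new graph. By (3.2), the new mapping is linearly homotopic to $v_n$ inside $G$. This contradicts the infeasibility of $\psi_n^-$.

If $L=\emptyset$, replace $v_n$ on $V$ by a constant from $C$. This settles, in particular, the case $k=0$.

Otherwise put $r_n(p):=\varphi(v_n(p),p)$. Apply the induction hypothesis to $v_n|_L$ with the constant $\beta_4$, the level $c':=\varphi_0-\beta_3T>0$, and a tolerance
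$$0<\eta'<\min\Big\{1/n,\ \min_{p\in L}\big[\psi_n^-(v_n(p),p)-r_n(p)\big]\Big\}.$$
The inner minimum is positive because $L\cap P_n=\emptyset$. As $n\to\infty$, we have $v_n\to x_0$ and $r_n\to\varphi_0$ uniformly on $L$. Since $\beta_3<\beta_4$, for large $n$ we have $r_n>c'$ on $L$ and the required balls lie in $B(x_0,T)$.

We obtain a homotopy $H_t\colon L\to B(x_0,T)$ with
$$\varphi(H_t(p),p)<r_n(p)+\eta'-\beta_4\|H_t(p)-v_n(p)\|<\psi_n^-(H_t(p),p).$$
Since $\beta_2<\beta_3$, we also have $H_1(L)\subset\Sigma$ for large $n$.

By (T2), first extend $H_1$ to a mapping $\operatorname{cl}V\to C$. Then extend the homotopy to $\operatorname{cl}V$, with values in $B(x_0,T)$, with this $H_1$, and with $H_0=v_n$. By compactness, the inequality $\varphi(H_t(p),p)<\psi_n^-(H_t(p),p)$ holds for all $t$ and all $p$ in a relatively open neighborhood $V'$ of $L$.

Take a continuous $\lambda\colon\operatorname{cl}V\to[0,1]$ that equals $0$ on $L$ and $1$ outside $V'$. By (3.2), the mapping $p\mapsto H_{\lambda(p)}(p)$ is the required replacement. $\square$

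**Theorem 3.2 (continuous coincidence points with error bound).** *Assume* (A). *Let $P$ be a compact metric space with $\dim P\le k$. Let $g\colon U\times P\to Y$ be continuous, and Lipschitzian in $x$ with modulus $\ell$. Let*
$$0<\beta<\alpha-\ell-2k\varepsilon.$$
*Given a continuous $u\colon P\to U$, put $r(p):=\|F(u(p))-g(u(p),p)\|$, and suppose that $B(u(p),r(p)/\beta)\subset U$ for all $p$. Then there is a continuous $\sigma\colon P\to U$ such that*
$$F(\sigma(p))=g(\sigma(p),p)\quad\text{and}\quad\|\sigma(p)-u(p)\|\le r(p)/\beta\quad\text{for all }p\in P.\tag{3.3}$$

**Proof.** First let $g(x,p)=y(p)$ and $\ell=0$. Fix $\beta'\in(\beta,\alpha-2k\varepsilon)$ and numbers $\theta_j\in(0,1)$ with $\prod_j(1+\theta_j)\le\beta'/\beta$. Starting from $u_0=u$, we construct continuous mappings $u_j$ whose residuals $r_j$ satisfy $B(u_j(p),r_j(p)/\beta')\subset U$.

Apply Lemma 3.1 to $u_j$ and $\beta'$ with $c=\eta\le2^{-j-1}\theta_j$. The balls in the lemma have radii $\max\{r_j(p),\eta\}/\beta'$, so they lie in $U$ for small $\eta$ by compactness of $u_j(P)$. Put $u_{j+1}(p):=H_{\lambda(p)}(p)$, where $\lambda\colon P\to[0,1]$ is continuous, equals $0$ where $r_j\le2^{-j}$, and equals $1$ where $r_j\ge2^{1-j}$. Then
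$$r_{j+1}+\beta'\|u_{j+1}-u_j\|\le(1+\theta_j)r_j,\qquad r_{j+1}\le3\cdot2^{-j}$$
pointwise. It follows that
$$r_j+\beta'\|u_j-u_i\|\le(\beta'/\beta)\,r_i\quad\text{for }i\le j.$$
For $i=0$, this gives $B(u_j,r_j/\beta')\subset B(u,r/\beta)$, so the construction continues. It also shows that $u_j$ converges uniformly to a mapping that satisfies (3.3).

For general $g$, apply this special case repeatedly with $\beta+\ell$ in place of $\beta$. We get continuous mappings $u_j$, with $u_0=u$, such that
$$F(u_{j+1}(p))=g(u_j(p),p),\qquad\|u_{j+1}-u_j\|\le\frac{r_j}{\beta+\ell},\qquad r_{j+1}\le\frac{\ell\,r_j}{\beta+\ell}.$$
Here $r_j$ is the residual of $u_j$ in (1.1). The balls $B(u_j,r_j/\beta)$ are nested, so each step is legitimate. The uniform limit of $u_j$ satisfies (3.3). $\square$

A constant mapping $u$ gives the continuous counterpart of (1.2).

**Corollary 3.3 (continuous local solutions).** *Let $X,Y$ be Asplund, and let $P$ be a locally compact metric space of dimension at most $k$. Suppose that $F(\bar x)=g(\bar x,\bar p)$. Suppose also that, near these points, $F$ and $g$ are continuous, $\operatorname{def}(F,\cdot)\le\varepsilon$, and $g$ is Lipschitzian in $x$ with modulus $\ell$. If $\ell+2k\varepsilon<\alpha<\widehat\alpha(F,\bar x)$, then (1.1) has a continuous solution near $\bar p$ with*
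$$\|\sigma(p)-\bar x\|\le\frac{\|F(\bar x)-g(\bar x,p)\|}{\alpha-\ell-2k\varepsilon}.$$

**Proof.** For some $\alpha'>\alpha$, we have $\widehat\alpha(F,\cdot)\ge\alpha'$ near $\bar x$. Apply Theorem 3.2 with $\alpha'$ and $u\equiv\bar x$ on a small compact neighborhood of $\bar p$. $\square$

## 4. Almost Differentiable Saddles

In this section $\mathbb R^n$ carries the *maximum norm*. We use two properties of a Lipschitzian function $f\colon\mathbb R^n\to\mathbb R$ at a point $x$.

- It is *$S$-steep* at $x$ if there are $S'>S$ and a vector $v$ with $\|v\|\le1$ such that $\partial_vf\ge S'$ almost everywhere near $x$. Equivalently, $f$ increases at rate at least $S'$ along all segments of direction $v$ near $x$.
- It is *$(s,\varepsilon)$-regular* at $x$ if $\operatorname{def}(f,x)\le\varepsilon$ and $\underline Df(x;v)\ge s$ for some $v$ with $\|v\|\le1$.

The steep points form an open set. Both properties are preserved by the rescaling $f\mapsto\rho f(\cdot/\rho)$, $\rho>0$.

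A *model of type $(a,b)$*, where $a+b=n\ge1$, is a function
$$q(x)=-\sum_{i\le a}\pi_i((Lx)_i)+\sum_{i>a}\pi_i((Lx)_i),\qquad\pi_i(t)=\max\{\mu_it,-\nu_it\},$$
with an invertible matrix $L$ and $\mu_i,\nu_i>0$. We call a model $S$-steep if it is $S$-steep at every nonzero point. We want to modify a steep model near its vertex so that the defect becomes small while the slope stays large.

**Lemma 4.1 (gluing of models).** *For two $S$-steep models $q_0,q_1$ of the same type, there is a Lipschitzian function that equals $q_0$ near the origin, equals $q_1$ outside a bounded set, and is $S$-steep off the origin.*

**Proof.** Changing the sign of a row of $L$ and interchanging the corresponding $\mu_i,\nu_i$ does not change a model. We may thus assume that both determinants are positive, and join the two sets of data by a smooth path.

Along this path, at a point with $(Lx)_i\ne0$, one of the normalized vectors $\pm L^{-1}e_i$ is a direction of increase. The rate has a uniform positive lower bound, and the same vector works for nearby points and nearby models.

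Now pass from $q_0$ to a large multiple of it, follow that multiple of the path, and return to $q_1$ through its multiples. This gives a path $q_\tau$, $0\le\tau\le1$, with
$$|q_\tau(x)-q_{\tau'}(x)|\le C|\tau-\tau'|\,\|x\|.$$
Near each pair $(x,\tau)$ with $x\ne0$, these functions have a common direction of increase at a rate $S'>S$. By compactness and homogeneity, $S'$ can be chosen uniformly.

Take $q_{\tau(x)}(x)$ with $\tau(x):=\min\{1,(\delta\log\|x\|)_+\}$. The variation of $\tau$ changes local difference quotients by at most $2C\delta$, so a small $\delta>0$ gives the result. $\square$

Steep points can be smoothed away by a standard procedure; cf. [4].

**Lemma 4.2 (smoothing).** *Let a Lipschitzian function $f$ be $s$-steep on an open set $\Omega$ and $(s,\varepsilon)$-regular outside it. For each $\delta>0$, there is an everywhere $(s,\varepsilon)$-regular Lipschitzian function $\tilde f$ with $|\tilde f-f|\le\delta$ and $\tilde f=f$ outside $\Omega$.*

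**Proof.** A partition of unity gives a continuous field $v$ with $\|v\|\le1$ and a continuous function $s'>s$ such that $\langle\nabla f,v\rangle\ge s'$ almost everywhere on $\Omega$. Put
$$\omega:=\min\{\delta,\ \operatorname{dist}(\cdot\,;\mathbb R^n\setminus\Omega)^2,\ (s'-s)/2\}.$$
Let $(\lambda_i)_{i\ge1}$ be a locally finite smooth partition of unity on $\Omega$ with compact supports. Choose mollifications $f_i$ of $f$ so fine that, on $\operatorname{supp}\lambda_i$,
$$(1+\|\nabla\lambda_i\|_1)\,|f_i-f|\le2^{-i}\omega,\qquad\langle\nabla f_i,v\rangle\ge s'-\omega.$$
On $\Omega$ put $\tilde f:=\sum\lambda_if_i$. Its gradient $\sum\lambda_i\nabla f_i+\sum(f_i-f)\nabla\lambda_i$ is bounded and satisfies $\langle\nabla\tilde f,v\rangle\ge s'-2\omega\ge s$.

At a point $x\notin\Omega$, we have $|\tilde f-f|(x+h)\le\|h\|^2$. Hence regularity at $x$ is retained, and $\tilde f$ is globally Lipschitzian. $\square$

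The slope that we can achieve is given by a coin-tossing problem. Let $E(a,b)$ be the expected number of tosses of a fair coin until either $a$ heads or $b$ tails have appeared. Then
$$E(a,0)=E(0,b)=0,\qquad E(a,b)=1+\tfrac12\big(E(a-1,b)+E(a,b-1)\big).\tag{4.1}$$
For $a,b\ge1$, the number $E(a,b)$ strictly exceeds both $E(a-1,b)$ and $E(a,b-1)$. Moreover,
$$\lim_{b\to\infty}E(k,b)=2k,\qquad E(n,n+1)>m-\sqrt m\quad\text{for }m=2n+1\ge3.\tag{4.2}$$

The limit follows by monotone convergence. For the inequality, stop at the first time $T$ at which one side has appeared $n+1$ times, and let $D$ be the number of heads minus the number of tails. Then $T=m+1-|D|$, and Wald's identity gives $\mathbb ED^2=\mathbb ET<m$. Thus $\mathbb ET>m+1-\sqrt m$, while $E(n,n+1)=\mathbb ET-1$ by (4.1) and symmetry.

The recursion (4.1) enters as follows. We make the vertex almost differentiable at the price of a thin ridge and a thin valley, whose slopes add up to nearly $2$. Their cross-sections are saddles of types $(a,b-1)$ and $(a-1,b)$, which are then treated in the same way.

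**Theorem 4.3 (almost differentiable saddles).** *Let $S,\eta>0$, and let $q$ be an $S$-steep model of type $(a,b)$. There is a Lipschitzian function that equals $q$ outside the unit ball and, at each point, is either $S$-steep or $(E(a,b)-\eta,\,1+\eta)$-regular.*

**Proof.** We use induction on $n=a+b$ and write "steep" for "$S$-steep". By Lemma 4.1 and rescaling, it suffices to construct such a function that agrees with *some* steep model of type $(a,b)$ outside *some* bounded set.

If $ab=0$, take $\chi\tilde q+(1-\chi)q$, where $\chi$ is a smooth compactly supported cutoff equal to $1$ near the origin and $\tilde q$ is a mollification of $q$. Near the origin this function is smooth, and hence $(0,0)$-regular. Elsewhere it is steep if the mollification is fine enough.

Now let $a,b\ge1$. Put
$$s_+:=E(a,b-1),\qquad s_-:=E(a-1,b),\qquad \theta:=(s_--s_+)/2.$$
Then $E(a,b)=1\pm\theta+s_\pm$, and so $|\theta|<1$. Fix a positive $\gamma<\min\{1/2,1-|\theta|\}$, which will be taken small in terms of $\eta$ and $E(a,b)$ only. Put $\lambda_\pm:=1\pm\theta-\gamma>0$, and choose $K>1$ with $\lambda_\pm K>S+1$. Write $x=(t,z,e)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$.

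*Step 1: a ridge and a valley.* Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,3]$ and to $0$ on $[4,\infty)$. Put
$$w(x):=z\big(K-(K-1)\chi(\|x\|)\big),\qquad\omega(z):=z\big(K-(K-1)\chi(|z|)\big).$$
Then $w$ is Lipschitzian with some modulus $L_w\ge K$. Also $w=\omega(z)$ when $\|(t,e)\|\le3$, and $1\le\omega'\le L_w$.

Choose $A>S+1+L_w+E(a,b)$ so large that $c_\pm:=(\theta\mp\gamma)/A$ satisfy $6L_w|c_\pm|<\gamma$. Define
$$h(t,z):=At+\frac A{2\gamma}\big(|t-c_-z|-|t-c_+z|\big).$$
Since $c_--c_+=2\gamma/A$, we have
$$|h(t,z)-At|\le|z|.\tag{4.3}$$
The function $h$ is a sum of positively homogeneous functions of $t-c_+z$ and of $t-c_-z$. On the lines $t=c_\pm z$ it equals $Ac_\pm z\pm|z|$, where $|Ac_\pm|<1$. Thus $h$ is a model of type $(1,1)$.

In the sector $c_+z<t<c_-z$, $z>0$, we have $\partial_th=A-A/\gamma\le-A$. Outside its closure we have $\partial_th\ge A$ almost everywhere. Near the two rays that bound this sector,
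$$h(t,z)=\pm\lambda_\pm z+h_\pm(t-c_\pm z),\tag{4.4}$$
where
$$h_+(\tau):=\min\{A\tau,(A-A/\gamma)\tau\},\qquad h_-(\tau):=\max\{A\tau,(A-A/\gamma)\tau\}.$$

Let $L_h$ be a Lipschitz modulus of $x\mapsto h(t,w(x))$, and take $M>S+L_h$. Split $e=(e',e'')\in\mathbb R^{a-1}\times\mathbb R^{b-1}$ and put
$$Q(e):=M(\|e''\|_1-\|e'\|_1),\qquad f_0(x):=h(t,w(x))+Q(e).$$
We claim that $f_0$ is steep except possibly at the origin and on the arcs
$$\Gamma_\pm:=\{(c_\pm\omega(z),z,0)\mid0<z\le4\}.$$

If $e\ne0$, use a signed coordinate direction along which $Q$ grows at rate $M$.

Suppose next that $e=0$, $x\ne0$, and $(t,w)$ is not on one of the two rays. Then one of the directions $\pm(1,0,0)$ works. Indeed, $w$ is locally independent of $t$ unless $3\le|t|\le4$ and $|z|\le4$. Near such points $h(t,w)=At\pm w$, which increases in $t$ at rate at least $A-L_w$.

The remaining points outside $\Gamma_\pm$ are $(c_\pm Kz,z,0)$ with $z>4$. There (4.4) gives the rate $\lambda_\pm K$ in the direction $\pm(c_\pm K,1,0)$. This proves the claim.

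For $\|x\|\ge4$, the function $f_0$ equals $h(t,Kz)+Q(e)$. This is a model of type $(a,b)$, and it is steep by the claim and homogeneity.

*Step 2: the vertex.* Put
$$W_\pm:=(1+\gamma)|w|+2(\pm Q-1)_++(\|x\|-1)_+,$$
$$f_1:=\max\big\{At-W_-,\ \min\{f_0,\,At+W_+\}\big\}.$$
By (4.3), the inequality $\pm(f_0-At)\ge W_\pm$ implies
$$\gamma|w|+(\|x\|-1)_+\le\pm Q-2(\pm Q-1)_+\le\min\{|Q|,1\}.$$
Hence $f_1=f_0$ outside the compact set
$$Z:=\{x\mid\|x\|\le2,\ \gamma|z|\le|Q(e)|\}.$$
Near $Z$ we have $w=z$.

At a point of $Z$ with $e\ne0$, take the direction $(1,0,v_e)$, where $Q$ grows at rate $M$ along the signed coordinate vector $v_e$. In this direction $f_0$ increases at rate at least $M-L_h$. Both functions $At\pm W_\pm$ increase at rate at least $A-1$, because $\pm2(\pm Q-1)_+$ is nondecreasing in $Q$. Thus $f_1$ is steep at this point.

At a nonzero point of $Z$ with $e=0$, we have $z=0$ and $t\ne0$. All three functions then increase at rate at least $A-1$ in the direction $(1,0,0)$, and $f_1$ is again steep.

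Near the origin, $|f_1-At|\le(1+\gamma)|z|$. Therefore $f_1$ is $(A,1+\gamma)$-regular at the origin. Only the arcs $\Gamma_\pm$ remain to be treated.

*Step 3: the cross-sections.* Put $\xi_\pm:=(t-c_\pm\omega(z),e)\in\mathbb R^{n-1}$. For small $\kappa>0$, the two open sets
$$N_\pm:=\{0<z<6,\ \|\xi_\pm\|<\kappa z\}$$
are disjoint and miss $Z$. By (4.4), on $N_\pm$ we have
$$f_1=\pm\lambda_\pm\omega(z)+q_\pm(\xi_\pm),\qquad q_\pm(\tau,e):=h_\pm(\tau)+Q(e).$$
Here $q_+$ and $q_-$ are steep models of types $(a,b-1)$ and $(a-1,b)$. Let $f_\pm$ be the functions given for them by the induction hypothesis with tolerance $\gamma$.

Put $\rho(z):=\delta z^2(5-z)^2$ on $[0,5]$ and $\rho:=0$ elsewhere. Choose $\delta>0$ so small that $\rho(z)<\kappa z$ for $z>0$ and $|\rho'|\le\gamma$. Define
$$f:=\pm\lambda_\pm\omega(z)+\rho(z)\,f_\pm\big(\xi_\pm/\rho(z)\big)\quad\text{on }N_\pm\cap\{z<5\},$$
and $f:=f_1$ elsewhere.

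The added term $\rho\,(f_\pm-q_\pm)(\xi_\pm/\rho)$ vanishes for $\|\xi_\pm\|\ge\rho$. Extended by zero for $\rho=0$, it is a Lipschitzian function of $(\xi_\pm,\rho)$. Thus $f$ is Lipschitzian. The added term is $O(z^2)$, so the origin remains $(A,1+\gamma)$-regular.

At the points with $z=5$ and $\xi_\pm=0$, the direction $\pm(c_\pm K,1,0)$ keeps $\xi_\pm$ fixed. It gives the rate $\lambda_\pm K-O(\delta)>S$, so these points remain steep.

Finally, let $x\in N_\pm$ with $z<5$, and put $\Psi:=\xi_\pm/\rho$. If $f_\pm$ is steep at $\Psi(x)$, then $f$ is steep at $x$, in a direction with zero $z$-component. Otherwise $\|\Psi(x)\|\le1$, and $f_\pm$ is $(s_\pm-\gamma,1+\gamma)$-regular at $\Psi(x)$ with some direction $v$. We have
$$\rho\,\nabla\Psi(x)(\dot t,\dot z,\dot e)=(\dot t-c_\pm\omega'\dot z,\ \dot e)-\rho'\dot z\,\Psi(x).$$
This operator has norm at most $1+2\gamma$. Hence $\operatorname{def}(f,x)\le(1+\gamma)(1+2\gamma)$.

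The same formula gives a vector $\tilde v$ with $z$-component $\pm1$ such that $\rho\nabla\Psi(x)\tilde v=v$ and $\|\tilde v\|\le1+2\gamma$. Since $f_\pm$ is Lipschitzian, for small $\delta$ we get
$$\underline Df(x;\tilde v)\ge\lambda_\pm\omega'+s_\pm-\gamma-|\rho'|\max_{\|\xi\|\le1}|f_\pm(\xi)|\ge E(a,b)-3\gamma.$$
After normalizing $\tilde v$, we see that $f$ is $(E(a,b)-\eta,1+\eta)$-regular at $x$, provided that $\gamma$ was chosen small enough. $\square$

## 5. Exactness of the Error Bound

Saddles with $k$ descending directions and many ascending ones match the constant of Theorem 3.2.

**Theorem 5.1 (exact loss per parameter).** *Let $k\ge1$, $\varepsilon>0$, $0\le\ell<\alpha$, and*
$$\beta>\max\{0,\ \alpha-\ell-2k\varepsilon\}.$$
*There exist:*

- *a finite-dimensional space $X$ with the maximum norm, and a Lipschitzian $F\colon X\to\mathbb R$ that satisfies* (A) *with $U=X$;*
- *a closed $k$-dimensional ball $P$, and a continuous $g\colon X\times P\to\mathbb R$ that is Lipschitzian in $x$ with modulus $\ell$;*
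- *a continuous mapping $u\colon P\to X$,*

*such that no continuous $\sigma$ satisfies (3.3). If $\ell+2k\varepsilon>\alpha$, they can be chosen so that $u$ solves (1.1) on $\partial P$, but $u|_{\partial P}$ has no extension to a continuous solution on $P$.*

**Proof.** Choose $s\in(0,2k)$ such that $\mu:=\alpha-\ell-\varepsilon s$ lies in $[0,\beta)$. If $\ell+2k\varepsilon>\alpha$, choose it so that $\mu=0$. By (4.2), there is $b$ with $E(k,b)>s$.

Apply Theorem 4.3, with $S=E(k,b)$ and a small $\eta$, to a large multiple of $\|x''\|_1-\|x'\|_1$ on $\mathbb R^k\times\mathbb R^b$. Then apply Lemma 4.2 on the set of $S$-steep points, and multiply by $\varepsilon/(1+\eta)$. We obtain an everywhere $(\varepsilon s,\varepsilon)$-regular Lipschitzian function $f$ and constants $M,C>0$ with
$$\big|f(x',x'')-M(\|x''\|_1-\|x'\|_1)\big|\le C.$$

On $X:=\mathbb R^k\times\mathbb R^b\times\mathbb R$, put
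$$F(x',x'',z):=f(x',x'')+(\mu+\ell)z.$$
If $v$ is a regularity direction for $f$, then $(v,1)$ shows that $F$ is $(\alpha,\varepsilon)$-regular. Hence (A) holds by (2.1).

Let $P:=\{p\in\mathbb R^k\mid\|p\|_1\le1\}$. For large $R$, define
$$u(p):=(Rp,0,0),\qquad g(x',x'',z,p):=\ell z+f(Rp,0)-MR(1-\|p\|_1).$$
The residual of $u$ is $r(p)=MR(1-\|p\|_1)$, which vanishes on $\partial P$.

Let $\sigma=(\sigma',\sigma'',\zeta)$ be a continuous solution that equals $u$ on $\partial P$, as (3.3) requires. By the no-retraction theorem, $\sigma'(p)=0$ for some $p$. At this point,
$$-C+\mu\zeta(p)\le f(0,\sigma''(p))+\mu\zeta(p)=f(Rp,0)-r(p)\le C-MR.$$
Thus $\mu\|\sigma(p)-u(p)\|\ge MR-2C$. If $\mu=0$, this is impossible for large $R$. In general, (3.3) would give $\mu MR\ge\beta(MR-2C)$, which fails for large $R$ because $\mu<\beta$. $\square$

## 6. Covering Mappings without Continuous Right Inverses

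We now exclude *all* continuous solutions, with no boundary values or error bound prescribed. We attach a handle to a level set and let the parameter translate it around a torus. Write $\mathbb T^d:=\mathbb R^d/(2\pi\mathbb Z)^d$.

**Lemma 6.1 (a level set with a handle).** *Let $n\ge1$, $d=2n$, and $0<s<E(n,n+1)$. For every sufficiently large $\Lambda$, there is an everywhere $(s,1)$-regular Lipschitzian function $f(\tau,x)$ on $\mathbb R\times\mathbb R^d$, with the maximum norm, such that:*

**(i)** *$f$ is $2\pi$-periodic in each $x_i$, and $f=\Lambda\tau$ for $|\tau|\ge1$;*

**(ii)** *no continuous mapping $(\tau,x)\colon\mathbb T^d\to\mathbb R\times\mathbb R^d$ satisfies $f(\tau(\theta),x(\theta)-\theta)=0$ for all $\theta$.*

**Proof.** Take the function $f_0$ from (T3) on $\mathbb R^{d+1}$. After translation, subtraction of a constant, and rescaling, we may assume that $f_0-\tau$ is supported in $(-1,1)^{d+1}$. We may also assume that the critical values of indices $n$ and $n+1$ are negative and positive, respectively. Extend $f_0$ periodically in $x$.

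By (T3), the closed orientable manifold $\mathcal M:=\{f_0=0\}\subset\mathbb R\times\mathbb T^d$ arises from $\mathbb T^d$ by replacing $S^{n-1}\times D^{n+1}$ with $D^n\times S^n$. It is connected, since $S^{n-1}$ has codimension at least two. Its Euler characteristic is that of $S^n$ minus that of $S^{n-1}$, namely $2(-1)^n$.

Suppose that a mapping as in (ii) exists for $f_0$. It gives a mapping $\mathbb T^d\to\mathcal M$ whose composition with the projection $\mathcal M\to\mathbb T^d$ is homotopic to $\theta\mapsto-\theta$. Both mappings then have nonzero degree. By (T4), $\mathcal M$ and $\mathbb T^d$ have equal Betti numbers, although their Euler characteristics differ. Hence (ii) holds for every function with the same zero set as $f_0$.

It remains to modify $f_0$ in two small open balls around its critical points, on which $|f_0|$ is bounded away from zero. In suitable linear coordinates $\zeta$ centered at a critical point,
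$$f_0=c+Q(\zeta),\qquad Q(\zeta)=\sum\pm\zeta_j^2+O(\|\zeta\|^3).$$
Take a smooth cutoff $\chi$ with small support, equal to $1$ near the origin. Using the same signs, replace $f_0$ by
$$f_1:=c+\big(1-\chi(\zeta/\delta^2)\big)Q(\zeta)+\delta\chi(\zeta)\sum\pm|\zeta_j|.$$

Near the origin, $f_1-c$ is a model. To check steepness at $\zeta\ne0$, consider three regions.

- On the support of $\chi(\cdot/\delta^2)$, the middle term has gradient $O(\delta^2)$, so the last term dominates.
- In the rest of a fixed ball on which $\chi=1$, both terms increase along the appropriately signed coordinate of largest modulus.
- Outside that ball, $\nabla Q$ is bounded away from zero, and the last term has Lipschitz modulus $O(\delta)$.

Thus, for small $\delta$, there is $\kappa>0$ such that $f_1$ is $\kappa$-steep away from the two critical points.

Put $S:=E(n,n+1)=E(n+1,n)$, and choose $\eta>0$ with $(S-\eta)/(1+\eta)\ge s$. For large $\Lambda$, the function $(1+\eta)\Lambda f_1$ is $S$-steep away from the two points. Insert at these points sufficiently small rescaled copies of the functions from Theorem 4.3. Apply Lemma 4.2 on the set of $S$-steep points in the two balls, and divide by $1+\eta$. All the changes can be made so small that the zero set remains $\mathcal M$. $\square$

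Below, $|\cdot|$ denotes the Euclidean norm.

**Theorem 6.2 (almost differentiable covering mappings without continuous right inverses).** *Let $m\ge3$ be odd. Let $Y=\mathbb R^m$ be Euclidean, and give $X=\mathbb R^{m-1}\times\mathbb R^m$ the norm $\max\{\|x\|_\infty,|y|\}$. There is a Lipschitzian mapping $F\colon X\to Y$ with $F(0)=0$, Fréchet differentiable at the origin, such that*
$$\widehat\alpha(F,\cdot)\ge1\quad\text{and}\quad\operatorname{def}(F,\cdot)\le\frac1{m-\sqrt m}\quad\text{on }X,$$
*while the equation $F(\sigma(p))=p$ has no continuous solution on any neighborhood of $0\in Y$.*

*If $X$ carries the Euclidean norm instead, the same holds with the defect bound $1/(\sqrt m-1)$.*

**Proof.** Write $m=d+1=2n+1$. By (4.2), choose $s$ with $m-\sqrt m<s<E(n,n+1)$. Take a large $\Lambda>s$ and the function $f$ from Lemma 6.1. Then $\psi:=f-\Lambda\tau$ is bounded and Lipschitzian, and it vanishes for $|\tau|\ge1$.

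Fix a smooth embedding $\iota$ of $\mathbb T^d$ as a hypersurface in the shell $\{1<|y|<2\}\subset\mathbb R^m$, with unit normal field $\nu$. A thin tube around it, contained in the shell, has coordinates $y=\iota(\theta)+\tau\nu(\theta)$. For small $\delta>0$ and $y$ in the tube, put
$$\Psi(x,y):=(\tau/\delta,\ x/\delta-\theta),\qquad \Pi_\delta(x,y):=\delta\,\psi(\Psi(x,y))\,\nu(\theta).$$
Put $\Pi_\delta:=0$ elsewhere, and $F_\delta:=\Lambda y+\Pi_\delta$. In the tube,
$$F_\delta(x,y)=\Lambda\,\iota(\theta)+\delta f(\Psi(x,y))\,\nu(\theta),\tag{6.1}$$
$$\delta\,\nabla\Psi(x,y)(\dot x,\dot y)=\big(\langle\nu,\dot y\rangle,\ \dot x-\delta\,\nabla\theta(y)\dot y\big).\tag{6.2}$$
The operator (6.2) has norm at most $1+O(\delta)$. Therefore the mappings $\Pi_\delta$ are uniformly Lipschitzian, and $\operatorname{def}(F_\delta,\cdot)\le1+O(\delta)$.

We check (2.1) in the tube, since $F_\delta=\Lambda y$ near every other point. Decompose a unit vector as $y^*=c\nu+y_0^*$ with $y_0^*\perp\nu$.

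If $|y_0^*|\ge s/\Lambda$, use the direction $(0,y_0^*/|y_0^*|)$. By (6.2), the lower derivative of $\langle y^*,F_\delta\rangle$ in this direction is at least $s-O(\delta)$.

Otherwise, let $(v_\tau,v_x)$ be a regularity direction for $f$ at $\Psi(x,y)$, and use $\operatorname{sign}(c)(v_x,v_\tau\nu)$. The coordinate $\theta$ is constant in this direction. By (6.1), the lower derivative is at least $|c|s\ge s\sqrt{1-s^2/\Lambda^2}$.

Taking first $\Lambda$ large and then $\delta_0$ small, we find $s_0\in(0,s)$ such that, for all $\delta\le\delta_0$, the mapping $F_\delta$ satisfies (2.1) with $\alpha=s_0$ and has defect at most $s_0/(m-\sqrt m)$.

Choose $\delta_i\downarrow0$ starting from $\delta_0$, and put
$$\Phi(x,y):=\Lambda y+\sum_{i\ge0}2^{-i}\,\Pi_{\delta_i}(2^ix,2^iy).$$
The summands are supported over the disjoint shells $2^{-i}<|y|<2^{1-i}$. Thus $\Phi$ is Lipschitzian and obeys the same two bounds at points with $y\ne0$. Also $|\Phi(x,y)-\Lambda y|=o(|y|)$ as $y\to0$, uniformly in $x$. Hence $\Phi$ is differentiable at points with $y=0$, and the bounds hold there too.

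Suppose that $\Phi$ has a continuous right inverse on the torus $2^{-i}\Lambda\iota(\mathbb T^d)$. Write its value at $2^{-i}\Lambda\iota(\theta)$ as $2^{-i}(x(\theta),y(\theta))$.

Each summand of $\Phi/\Lambda$ moves $y$ only along a normal segment of its own tube, and it keeps $y$ in that tube when $\delta_0$ is small. Therefore $y(\theta)=\iota(\theta)+\tau(\theta)\nu(\theta)$ for a continuous function $\tau$. Now (6.1) gives
$$f\big(\tau(\theta)/\delta_i,\ x(\theta)/\delta_i-\theta\big)=0\quad\text{for all }\theta,$$
which contradicts Lemma 6.1(ii). Every neighborhood of the origin contains one of these tori, so $F:=\Phi/s_0$ has the required properties.

Finally, the two norms on $X$ satisfy $\|\cdot\|\le|\cdot|\le\sqrt m\,\|\cdot\|$. Passing to the Euclidean norm does not increase the defect, and it divides the covering constant by at most $\sqrt m$. The mapping $\sqrt m\,F$ proves the last assertion. $\square$

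With $g(x,p)=p$, these mappings satisfy the assumptions of [2, Theorems 3.1 and 4.1]. On the other hand, Corollary 3.3 gives a continuous local right inverse for every continuous mapping from an Asplund space into $\mathbb R^m$ with covering constant at least $1$ and defect at most $\varepsilon<1/(2m)$. So, for odd $m\ge3$, the infimum $\varepsilon_m$ of the defect bounds that allow a counterexample satisfies
$$\frac1{2m}\le\varepsilon_m\le\frac1{m-\sqrt m}.\tag{6.3}$$

## 7. Conclusions

We have measured how far pointwise approximate differentiability can go toward making the solutions of [2] continuous in the single-valued case. Each dimension of the parameter space lowers the constant in the error bound for continuous corrections by $2\varepsilon$, and in the class of Asplund spaces this loss is exact. With many parameters, an arbitrarily small positive defect can destroy all continuous solutions, even for Lipschitzian mappings between Euclidean spaces.

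Two questions remain open. Theorem 5.1 uses nonconstant initial approximations, so it does not determine the threshold for the mere existence of a continuous solution; there (6.3) leaves a factor $2+o(1)$. For Euclidean norms, our results place this threshold between the orders $1/m$ and $1/\sqrt m$, and we have not determined its true order.
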